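# FedLS: The Cost of Lossless Split Vertical Federated Learning When Secret Shares Straggle

Claude

*Autonomous unpublished manuscript*

## Abstract

In split vertical federated learning, a server needs the sum of the embeddings of $N$ clients in every round. FedVS recovers this sum despite straggling uploads, provided that the secret shares exchanged between the clients arrive. This paper determines the cost of exact recovery when shares also straggle, and each client knows only which shares it has missed. We give a protocol, FedLS, and a matching converse for linear aggregation over any field and with any block length. If shares are lost independently with constant probability $\epsilon\le1/2$, the optimal download is $(1+o(1))N\ln\frac1{1-\epsilon}\big/\ln\frac NR$ times that of FedVS, where $R=o(N)$ is its recovery threshold. If every client can lose $s$ adversarially chosen shares, the optimal factor under $T$-privacy is $\Theta\big(1+s/\ln\frac{N}{\max\{s,T\}}\big)$ for $s,T\le N/32$. Thus, for $T\le N^{0.99}$, a constant overhead tolerates $\Theta(\log N)$ lost shares per client, and no more.

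## 1 Introduction

Federated learning trains a model on data that stay with their owners. In vertical federated learning (VFL), the owners hold different features of the same samples. In its split form, each client maps its features to an embedding, and a server runs the rest of the network on the aggregated embeddings. Since no client holds another's features, one slow client can hold up a round.

FedVS (Li, Yao and Liu, 2023) addresses this problem with secret sharing. Clients share their data once and their models in every round. Each client then computes a share of the sum of *all* embeddings, and any $R$ such shares let the server decode.

The sharing step takes $N(N-1)$ messages per round, and these can straggle too. A client that misses a single model share cannot form its upload. Li et al. assume that all shares arrive. In a footnote they suggest that one could otherwise aggregate a subset of clients whose shares reached a common set of receivers. This drops embeddings, and the clients must agree on the subset, which takes a further exchange with stragglers of its own. We therefore ask:

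*How much must the server download to recover the sum of all embeddings, if shares are lost and no client knows which shares the others received?*

We answer this question for linear aggregation. Let $k$ clients deliver their uploads, let $L$ be the size of an embedding, and let $D_0$ be the download of FedVS.

- **Random losses.** With loss probability $\epsilon$, the optimal download from the coded embeddings of FedVS is
$$(1+o(1))\,D_0\,\frac{N\ln(1/(1-\epsilon))}{\ln(k/R)}.$$
If any $T$-private sharing may be used, the optimum is the same expression with $L$ and $T+1$ in place of $D_0$ and $R$.
- **Worst-case losses.** With at most $s$ lost shares per sender, the optimum over all $T$-private sharings is
$$\Theta\Big(L+\frac{L\,Ns}{k\ln(k/\max\{s,T\})}\Big),$$
and the shares of FedVS attain it.

Theorem 5.6 gives the parameter ranges. Our protocol, FedLS, aggregates in groups so large that a typical client misses logarithmically many shares from each, and relies on the rare clients that miss none. Against an adversary, it creates such clients by splitting each group in many ways and coding across the splits. The main technical result is the converse, which shows that no linear code improves on these schemes. We do not prove a converse for arbitrary nonlinear uploads.

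### Related works

**Aggregation over straggling links.** The closest model is hierarchical coded gradient aggregation (Prakash et al., 2020), in which each sender may lose $s$ links to a layer of helpers. In the schemes of Sasidharan and Thomas (2021) and Krishnan et al. (2023), the helpers first report their losses, and aggregation uses the resulting global erasure matrix. Lu et al. (2024) determine the capacity of a private version. When at least $N_r$ links of each sender and $N_r$ helpers survive, each helper uploads $L/(N_r-T)$ symbols. Their helpers know the pattern and repair each other's missing shares using keys from a trusted party. The download is then $O(L)$ even when a small constant fraction of links is lost. Our results show that without such coordination it becomes $\Theta(NL)$ under worst-case losses and $\Theta(NL/\log N)$ under random ones, for $k=N$ and fixed $T$.

**Gradient coding.** Gradient codes (Tandon et al., 2017; Ye and Abbe, 2018; Jahani-Nezhad and Maddah-Ali, 2021) and linearly separable computation (Wan et al., 2020) compute sums from an assignment of inputs that is known when the code is designed. Weng et al. (2024) run a fixed gradient code over unreliable links between clients. Grouping the inputs is familiar from fractional repetition codes (Tandon et al., 2017) and from the coupon collector scheme of Li et al. (2018). We know of no earlier converse that uses a worker's ignorance of the other workers' assignments.

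**Secure aggregation.** The protocols of Bonawitz et al. (2017) and their successors tolerate clients that drop out. The server announces a common set of survivors and obtains the sum over that set.

## 2 Background and Motivations

### 2.1 Coded embeddings in split VFL

All computation is over $\mathbb F=\mathbb F_p$. In a given round, client $n\in[N]$ has an embedding $H_n\in\mathbb F^L$, and the server wants $\sum_nH_n$.

FedVS has a partition parameter $K$, a privacy parameter $T$, and distinct public points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K$. It encodes the data and the model of client $n$ by Lagrange coding (Yu et al., 2019). Put $\ell=L/K$. The product of the two encodings is a vector $\psi_n\in\mathbb F[x]^\ell$ of polynomials of degree less than
$$R=2(K+T-1)+1,$$
with two properties:

1. The values $\psi_n(\beta_1),\dots,\psi_n(\beta_K)$ are the $K$ segments of $H_n$.
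2. Client $j$ can compute the *coded embedding* $\psi_n(\alpha_j)$ once this round's message from client $n$ arrives.

Client $j$ uploads $\sum_n\psi_n(\alpha_j)$, and the server interpolates from $R$ uploads. The download is $D_0=R\ell$.

FedLS uses only these properties. It therefore also applies to *direct sharing*, in which client $n$ computes $H_n$ and Lagrange codes it, so that $R=K+T$.

### 2.2 Lost shares

Let $E_j\subseteq[N]\setminus\{j\}$ be the set of senders whose messages do not reach client $j$ in time. We call $(E_j)_j$ the *pattern*. In a *one-shot* protocol, client $j$ sends the server a header containing $E_j$ and one vector, whose length may depend on $E_j$. It receives no information about the other loss sets.

The uploads of a set $\mathcal U$ of $k$ clients arrive. The clients know $k$ but not $\mathcal U$. The *download* $D$ is the total length of these $k$ vectors. We omit the headers, whose size does not grow with $L$.

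**Challenge 1: Random losses.** Each message between clients is lost independently with probability $\epsilon\in(0,1/2]$. Write
$$q=1-\epsilon,\qquad t=\ln(1/q).$$
For every fixed $\mathcal U$, the server must succeed with probability at least $1-\delta$, and the cost is $\mathbb E[D]$. In FedVS, the probability that even one client can form its upload is at most $Nq^{N-1}$.

**Challenge 2: Worst-case losses.** Each sender lies in at most $s$ of the sets $E_j$, where $s\ge1$. The server must always succeed, and the cost is the largest $D$. FedVS already fails for $s=1$, when each client loses the message to its cyclic successor.

**Threat model.** As in FedVS, all parties follow the protocol. The adversary is either the server or a set of at most $T$ clients. We consider the forward pass; the backward pass is unchanged.

## 3 Preliminaries

**Folding.** Let $\Phi$ be a vector of polynomials of degree less than $R$. Cut it into $c$ equal blocks $\Phi^1,\dots,\Phi^c$, and put
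$$[\Phi]_c(x)=\sum_{i=1}^c x^{(i-1)R}\,\Phi^i(x).$$
A client that knows $\Phi(\alpha_j)$ can compute $[\Phi]_c(\alpha_j)$, which is $c$ times shorter. Any $cR$ such values determine $\Phi$. This is the usual exchange of upload length for number of responders (cf. Ye and Abbe, 2018). We take $L$ large, and assume that all block lengths are integers.

**Weight of a subspace.** Let $B=B_1\oplus\dots\oplus B_N$ be a finite-dimensional vector space with projections $\pi_n$. For a subspace $A$ and a set $I\subseteq[N]$, define
$$w_I(A)=\sum_{n\in I}\dim\pi_nA .$$
Since $\pi_n(A\cap A')\subseteq\pi_nA\cap\pi_nA'$, the weight is submodular:
$$w_I(A+A')+w_I(A\cap A')\le w_I(A)+w_I(A').\tag{1}$$

## 4 Protocol Description

### 4.1 Overview

FedLS keeps the data and model sharing of FedVS. It partitions the senders into $m=\lceil N/g\rceil$ groups $\mathcal G_1,\dots,\mathcal G_m$ of size at most $g$. The server recovers one masked polynomial for each group.

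> **Algorithm 1: A forward pass of FedLS**
> 1. Every client sends its model shares, with any mask values attached.
> 2. At the deadline, client $j$ computes $\psi_n(\alpha_j)$ for all $n\notin E_j$.
> 3. For each group, client $j$ uploads according to Section 4.3.
> 4. The server decodes $\Psi_1,\dots,\Psi_m$ of (2), and evaluates their sum at $\beta_1,\dots,\beta_K$.

### 4.2 Group preparation

A *mask* is a fresh random vector of polynomials of degree less than $R$. Its owner attaches its value at $\alpha_j$ to the message for client $j$. Mask values are thus lost together with the shares, and no keys are set up in advance.

Following Ben-Or, Goldwasser and Wigderson (1988), client 1 draws a mask that is uniform subject to vanishing at $\beta_1,\dots,\beta_K$. We absorb this mask into $\psi_1$.

Each group has a leader $n_a\in\mathcal G_a$, who draws a uniform mask $\zeta_a$. With indices modulo $m$, define
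$$\Psi_a=\sum_{n\in\mathcal G_a}\psi_n+\zeta_a-\zeta_{a-1},\qquad \mathcal G_a^+=\mathcal G_a\cup\{n_{a-1}\}.\tag{2}$$
Then $\sum_a\Psi_a=\sum_n\psi_n$. Collecting terms by sender, we write $\Psi_a=\sum_{n\in\mathcal G_a^+}\varphi_{a,n}$. Client $j$ knows $\varphi_{a,n}(\alpha_j)$ whenever $n\notin E_j$.

### 4.3 Upload operations

**Random losses.** Fix $\eta\in(0,1/4]$ and set
$$\mu=\max\Big\{\frac R\eta,\frac2{\eta^2}\ln\frac N\delta\Big\},\qquad g=\Big\lfloor\frac{\ln(k/\mu)}t\Big\rfloor-1,$$
$$\mu_a=kq^{|\mathcal G_a^+|},\qquad c_a=\lfloor(1-\eta)\mu_a/R\rfloor .$$
Client $j$ uploads $[\Psi_a]_{c_a}(\alpha_j)$ for every $a$ with $E_j\cap\mathcal G_a^+=\emptyset$.

**Worst-case losses.** Put $\kappa=k/\max\{s,R\}$, and let $u\ge0$ be the largest integer with $64u2^u\le\kappa$. Set
$$g=\Big\lfloor\frac{(u+1)k}{4s}\Big\rfloor-1,\qquad c=\Big\lfloor\frac{k}{2^{u+2}R}\Big\rfloor,\qquad S=32N^2 .$$
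We assume $p\ge S$. Each group $a$ is treated separately, as follows.

Cut each $\varphi_{a,n}$ into $S/2$ blocks of length $2\ell/S$. Encode them into blocks $\varphi_{a,n,1},\dots,\varphi_{a,n,S}$ with a fixed $[S,S/2]$ Reed–Solomon code. This operation commutes with evaluation at $\alpha_j$.

Each $i\in[S]$ has a public *trial*. It consists of a partition $\mathcal G_a^+=\mathcal A_{i,0}\sqcup\mathcal A_{i,1}$ and a number $\theta_{i,j}\in[2^u]$ for each client $j$. The leader $n_a$ draws a further uniform mask $\zeta_{a,i}$ of length $2\ell/S$, which defines
$$\Psi_{a,i,h}=\sum_{n\in\mathcal A_{i,h}}\varphi_{a,n,i}+(-1)^h\zeta_{a,i},\qquad h\in\{0,1\}.$$
The sum $\Psi_{a,i,0}+\Psi_{a,i,1}$ is the $i$th coded block of $\Psi_a$.

Let $u_j=|E_j\cap\mathcal G_a^+|$. Client $j$ is *eligible* if $n_a\notin E_j$ and $u_j\le u$. An eligible client *speaks* on $(i,h)$ if
$$E_j\cap\mathcal A_{i,h}=\emptyset\qquad\text{and}\qquad\theta_{i,j}\le2^{u_j}.$$
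In that case it uploads $[\Psi_{a,i,h}]_c(\alpha_j)$. The second condition makes all eligible clients speak equally often on average, however many shares they have missed.

## 5 Theoretical Analyses

### 5.1 Loss resilience and privacy analysis

**Theorem 5.1 (Resilience to random losses).** *If $k\ge4\mu$, then FedLS recovers $\sum_nH_n$ with probability at least $1-\delta$, and*
$$\mathbb E[D]\le\frac{1+\eta}{1-2\eta}\,D_0\,\lceil N/g\rceil .$$

*Proof.* The hypothesis and $t\le\ln2$ give $g\ge1$, and the choice of $g$ gives $\mu_a\ge\mu$. Let $Z_a$ count the clients of $\mathcal U$ that upload for group $a$. It is a sum of independent indicators. A client never misses its own share, and $|\mathcal G_a^+|\epsilon\le\ln k$. Hence
$$\mu_a\le\mathbb E[Z_a]\le\mu_a\Big(1+\frac{|\mathcal G_a^+|\epsilon}{kq}\Big)\le(1+\eta)\mu_a .$$
By the Chernoff bound, $\Pr[Z_a<c_aR]\le e^{-\eta^2\mu/2}\le\delta/N$. A union bound over the groups proves recovery.

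Since $\eta\mu_a\ge R$, we have $c_a\ge(1-2\eta)\mu_a/R$. So group $a$ costs $\mathbb E[Z_a]\ell/c_a\le\frac{1+\eta}{1-2\eta}R\ell$. ∎

**Theorem 5.2 (Resilience to worst-case losses).** *If $\kappa\ge8$, the trials can be fixed so that FedLS recovers $\sum_nH_n$ for every admissible pattern and every $\mathcal U$, with*
$$D\le64\,D_0\Big\lceil\frac{60\,Ns}{k\ln\kappa}\Big\rceil .$$

The proof is in Appendix A. The pattern may be chosen with full knowledge of the trials.

**Theorem 5.3 (Privacy).** *In both versions of FedLS, the messages received by any $T$ clients reveal nothing about the other clients' data and models. The uploads of all $N$ clients together reveal nothing beyond $\sum_nH_n$.*

*Proof.* A coalition receives at most the Lagrange shares that it would receive in FedVS, which are $T$-private (Li et al., 2023, Theorem 5.2). It also receives values of masks that are independent of these shares and of all inputs.

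For the server, condition on everything except the masks. The mask of client 1 makes $\sum_n\psi_n$ uniform subject to its values at $\beta_1,\dots,\beta_K$. The tuple $(\zeta_a-\zeta_{a-1})_a$ is uniform among tuples with sum zero, so $(\Psi_a)_a$ is uniform subject to its sum. Each pair $(\Psi_{a,i,0},\Psi_{a,i,1})$ is independently uniform subject to its sum. The joint law of these polynomials therefore depends only on $\sum_nH_n$. Together with the pattern, they determine the uploads. ∎

### 5.2 Optimality analysis

We consider one-shot protocols that satisfy either of the following assumptions. The maps of client $j$ may depend arbitrarily on $E_j$. The server's map may depend on $\mathcal U$ and on the whole pattern.

**Assumption 1 (Linear in the coded embeddings).** Client $n$ has $\psi_n$ and any number of masks. Client $j$ uploads a linear function of the values at $\alpha_j$ of the polynomials of the senders outside $E_j$, and the server decodes linearly. Success on a pattern means that the output is correct for all polynomials of degree less than $R$.

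**Assumption 2 (Additive, with any private sharing).** Client $n$ has an input and private coins, both from finite sets. The input determines $H_n$, which can take any value in $\mathbb F^L$. The client's messages are arbitrary functions of its input and coins, and its message to itself contains both. The joint law of its messages to any $T$ other clients does not depend on the input. Client $j$ uploads a sum, over $n\notin E_j$, of arbitrary vector-valued functions of the message from $n$, and the server applies an affine map. Success on a pattern means that the output is correct for all inputs and coins.

Assumption 2 allows shares that are nonlinear and of any size. Everything exchanged before the round is conditioned on, and all maps may depend on it. In particular, the assumption covers FedVS and FedLS on batches whose local data matrices have full row rank. Additive protocols that draw their privacy from earlier keys are covered with $T=0$.

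Let $\Gamma(y)=\ln y+\ln(1+\ln y)+5$.

**Theorem 5.4 (Converse for random losses).** *Under Assumption 1, with $k\ge R$,*
$$\mathbb E[D]\ge(1-\delta)^2\,D_0\,\frac{Nt}{\Gamma(k/R)} .$$
*Under Assumption 2, with $k>T$,*
$$\mathbb E[D]\ge(1-\delta)^2\,L\,\frac{(N-T)\,t}{\Gamma(k/(T+1))} .$$

**Theorem 5.5 (Converse for worst-case losses).** *Under Assumption 2, with $k>T$ and $s\le k/8$, the largest download satisfies*
$$D\ge L\max\Big\{1,\ \frac{(N-T)\,s}{18k\big(3+\ln(k/\max\{s,T+1\})\big)}\Big\}.$$

Both proofs are in Appendix B. The part of an upload that the server uses equals the desired sum minus the parts that it uses from the other uploads. It therefore lies in a space of small dimension that *does not depend on the uploader's losses*. It must also vanish on those losses. We show that, outside a subspace of small weight, almost nothing in a fixed small space vanishes on a random set of senders. So if $D$ is small, the useful parts cannot involve all senders.

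**Theorem 5.6 (Optimal download).**

1. *Consider random losses with $N\to\infty$, $k\ge\sqrt N$ and $1/N\le\delta=o(1)$. If $k/R\to\infty$ and $Nt/\ln(k/R)\to\infty$, the optimum under Assumption 1 is*
$$(1+o(1))\,D_0\,\frac{Nt}{\ln(k/R)} .$$
2. *The same statement holds under Assumption 2, with $L$ and $T+1$ in place of $D_0$ and $R$.*
3. *For worst-case losses with $1\le s,T\le k/32$ and $p\ge32N^2$, the optimum under Assumption 2 is*
$$\Theta\Big(L+\frac{L\,Ns}{k\ln(k/\max\{s,T\})}\Big),$$
*with absolute constants.*

*Proof.* The lower bounds follow from Theorems 5.4 and 5.5.

For part 1, take $\eta=1/\ln(k/R)$ in Theorem 5.1. Then $\mu\le\max\{R\ln(k/R),4\ln^3N\}$, so $g=(1-o(1))\ln(k/R)/t$.

For part 2, use direct sharing with $K=\lceil(T+1)\ln(k/(T+1))\rceil$. Then $D_0\sim L$ and $\ln(k/R)\sim\ln(k/(T+1))$.

For part 3, use either sharing with $K=T$. Then $R<4T$, $D_0<4L$ and $\kappa\ge k/(4\max\{s,T\})\ge8$, so Theorem 5.2 applies. ∎

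The first bound of Theorem 5.4 also holds when the uploads and the decoder are polynomial maps that are correct as a formal identity. Differentiating at the origin turns such a protocol into a linear one with the same lengths.

### 5.3 Complexity analysis

**Communication and computation.** The data and model shares are those of FedVS. A leader attaches $\ell$ mask symbols to each message under random losses, and $3\ell$ under worst-case losses. Client 1 attaches another $\ell$. The headers take at most $kN$ bits in total. Each client computes at most the products that it computes in FedVS, followed by linear operations.

**Waiting time.** Suppose that message delays are independent and exponential with mean 1. A client that waits for all its shares waits $\ln N+O(1)$ on average. A deadline $\lambda\ge1$ gives $\epsilon=e^{-\lambda}$. By Theorem 5.4, a download of $O(D_0)$ with $\delta\le1/2$ requires $\lambda\ge\ln N-\ln\ln N-O(1)$. A linear one-shot protocol with the download of FedVS must therefore wait almost as long as it would for every share.

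## 6 Numerical Evaluation

When FedLS succeeds, it returns the same aggregate as FedVS without losses, so the model update is unchanged. We report no training experiments, and instead evaluate the bounds for $N=k=1000$, $K=T=1$ and $\epsilon=0.05$.

FedVS succeeds with probability below $10^{-19}$. Decoding every $\psi_n$ separately costs at least $1000D_0$.

For FedLS, take $g=40$ and $c_a=25$. Each of the 25 groups needs 75 uploads, and receives between 122 and 123 on average. The failure probability is at most $25e^{-47^2/244}<0.003$, and $\mathbb E[D]<41D_0$. Theorem 5.4 gives a lower bound of about $4D_0$. The two bounds meet asymptotically, but at this size they are still a factor of ten apart.

## 7 Conclusion

We determined the download needed for exact linear aggregation in split VFL when secret shares are lost and clients cannot compare their losses. The answer is asymptotically exact for random losses, and tight up to absolute constants for worst-case losses. The exact worst-case constant remains open, as does the question of whether arbitrary nonlinear uploads can do better.

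# Appendix

## A Proof of Theorem 5.2

**Parameters.** Since $\kappa\ge8$, we have $(u+1)k/(4s)\ge2$. Hence $g\ge\max\{1,(u+1)k/(12s)\}$. Maximality of $u$ gives $\kappa<64(u+1)2^{u+1}\le128^{u+1}$, so $u+1\ge(\ln\kappa)/5$ and
$$g\ge\frac{k\ln\kappa}{60s}.$$
Also $2^{u+2}\le\kappa\le k/R$, so $c\ge\max\{1,k/(2^{u+3}R)\}$. It remains to recover one $\Psi_a$ with download at most $64R\ell$.

**One random trial.** Fix an admissible pattern and a set $\mathcal U$. At most $s\le k/8$ clients miss the leader. Since $\sum_ju_j\le s(g+1)\le(u+1)k/4$, at most $k/4$ clients have $u_j>u$. So at least $k/2$ clients of $\mathcal U$ are eligible.

Place each sender in one of the two parts by a fair coin, and draw the numbers $\theta_{i,j}$ uniformly, all independently. Fix $h$. An eligible client speaks on $(i,h)$ with probability $2^{-u_j}2^{u_j-u}=2^{-u}$. The number $Z$ of speakers in $\mathcal U$ thus has mean $\nu\ge k2^{-u-1}\ge2cR$.

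Two clients speak independently unless they miss a common sender of $\mathcal G_a^+$. If $u\ge1$, each eligible client is therefore correlated with at most $1+u(s-1)\le us$ clients, counting itself. If $u=0$, then $Z$ is constant. In both cases $\operatorname{Var}Z\le\nu us$, and Chebyshev's inequality gives
$$\Pr[Z<cR]\le\frac{4us}{\nu}\le\frac{8u2^u}{\kappa}\le\frac18 .$$
Call the trial *good* if both values of $h$ have at least $cR$ speakers in $\mathcal U$. This has probability at least $3/4$. A good trial gives the server one coded block of $\Psi_a$.

**One list for all patterns.** We use the sampling argument of Newman (1991). Draw the $S$ trials independently. By Hoeffding's inequality, fewer than $S/2$ of them are good with probability at most $e^{-S/8}=e^{-4N^2}$. There are at most $2^{N^2}$ choices of the pattern and $\mathcal U$.

Next fix $j$, $E_j$ and $h$. As $2^u\le N$, client $j$ speaks in more than $2S2^{-u}$ trials with probability at most $e^{-S2^{-u}/3}\le e^{-10N}$. There are $N2^N$ such triples.

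These probabilities sum to less than 1, so some list of trials avoids all the events. With that list the server always obtains $S/2$ coded blocks, and hence $\Psi_a$. The download is at most
$$k\cdot2\cdot2S2^{-u}\cdot\frac{2\ell}{Sc}=\frac{8k\ell}{2^uc}\le64R\ell .\qquad∎$$

## B Proofs of Theorems 5.4 and 5.5

### B.1 Subspaces under random losses

The following lemma is in the spirit of matroid sampling (Karger, 1998). We need a form for subspaces that controls weight as well as dimension.

**Lemma B.1.** *Let $C$ be a subspace of $B_1\oplus\dots\oplus B_N$, let $I\subseteq[N]$, and let $t>0$ and $b\ge1/t$. There is a subspace $C^\circ\subseteq C$, depending only on $C$, $I$ and $b$, with the following properties.*

1. *For every subspace $M$,*
$$w_I(M+C^\circ)-w_I(M)\le b\,\big(\dim(M+C^\circ)-\dim M\big).$$
2. *Let $E\subseteq I$ contain each element independently with probability $1-e^{-t}$. Put $C[E]=\{v\in C:\pi_nv=0\text{ for all }n\in E\}$. Then*
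$$\mathbb E\big[w_I(C[E]+C^\circ)-w_I(C^\circ)\big]\le b\,e^{1-bt}\dim C .$$

*Proof.* Let $C^\circ$ minimize $w_I(A)-b\dim A$ over subspaces $A\subseteq C$, with ties broken by a fixed rule. By (1) and minimality,
$$w_I(M+C^\circ)-w_I(M)\le w_I(C^\circ)-w_I(M\cap C^\circ)\le b\big(\dim C^\circ-\dim(M\cap C^\circ)\big).$$
This is part 1.

For part 2, let each $n\in I$ enter a set $E(y)$ at an independent exponential time of mean 1. Then $E(t)$ has the law of $E$. Define
$$A_y=\{v\in C:\pi_nv\in\pi_nC^\circ\text{ for all }n\in E(y)\},\qquad\phi(y)=\mathbb E[\dim A_y]-\dim C^\circ .$$
The spaces $A_y$ decrease with $y$, and $A_y\supseteq C[E(y)]+C^\circ$.

Adding $n$ to $E(y)$ replaces $A_y$ by the kernel of the surjection $A_y\to\pi_nA_y/\pi_nC^\circ$. The dimension drops by $\dim\pi_nA_y-\dim\pi_nC^\circ$, which is zero if $n$ is already present. Each absent element enters at rate 1, so
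$$-\phi'(y)=\mathbb E\big[w_I(A_y)-w_I(C^\circ)\big]\ge b\,\phi(y).$$
The inequality is the minimality of $C^\circ$, and it gives $\phi(y)\le e^{-by}\dim C$. The equality shows that $-\phi'$ is nonincreasing. Hence
$$-\phi'(t)\le b\big(\phi(t-1/b)-\phi(t)\big)\le b\,e^{1-bt}\dim C .\qquad∎$$

### B.2 The useful part of an upload

Fix $\mathcal U$. We also condition on everything that precedes the round. The estimates below are then averaged over it.

Under Assumption 1, let $B_n$ be the space of linear functionals of the polynomials of client $n$. Under Assumption 2, let $B_n$ be the space of $\mathbb F$-valued functions of its input and coins, modulo constants. A sum of functions of separate variables is constant only if every term is constant. So in both cases the coordinates of the uploads and of $\sum_nH_n$ are well-defined elements of $B=\bigoplus_nB_n$. We use the following subspaces.

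- $\Delta$ is spanned by the coordinates of $\sum_nH_n$. It has dimension $L$, as does each $\pi_n\Delta$.
- $P_j=\bigoplus_nP_{n,j}$. Under Assumption 1, $P_{n,j}$ consists of the linear functionals of the values at $\alpha_j$. Under Assumption 2, it consists of the functions of the message from $n$ to $j$. It does not depend on the pattern.
- $V_j\subseteq P_j$ is spanned by the coordinates of the upload of client $j$. It depends only on $E_j$, and $\pi_nV_j=0$ for $n\in E_j$.

We have $\sum_{j\in\mathcal U}\dim V_j\le D$, and success implies $\Delta\subseteq\sum_{j\in\mathcal U}V_j$. Put $d=\dim(\Delta+\sum_{j\in\mathcal U}V_j)$. Then
$$L\le d\le D\ \text{ on success},\qquad d\le D+L\ \text{ always}.\tag{3}$$

Partition $\mathcal U$ into $k'=\lceil k/z\rceil$ *parties* of size at most $z$. Under Assumption 1 we use only $z=1$. For a party $J$, write $V_J=\sum_{j\in J}V_j$ and $P_J=\sum_{j\in J}P_j$, and define
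$$\widehat C_J=P_J\cap\Big(\Delta+\sum_{J'\ne J}V_{J'}\Big).$$

The two assumptions differ only in the following choices.

- Under Assumption 1, set $r=R$, $\gamma=D_0$ and $\mathcal T=\emptyset$.
- Under Assumption 2, set $r=1+\lfloor T/z\rfloor$ and $\gamma=L$. Let $\mathcal T$ be the union of $r-1$ distinct parties, chosen uniformly and independently of the pattern. Then $|\mathcal T|\le T$.

In both cases $r\le k'$, and we put $\rho=k'/r$.

Let $Q_n=\sum_{j\in\mathcal T}P_{n,j}$ and $Q=\bigoplus_nQ_n$. Let $C_J$ and $V'_J$ be the images of $\widehat C_J$ and $V_J\cap\widehat C_J$ in $B/Q=\bigoplus_nB_n/Q_n$. Their projections and weights are taken in this quotient. By construction, $V'_J\subseteq C_J$ and $\dim\sum_JC_J\le d$. Moreover, **$C_J$ is determined by $\mathcal T$ and the loss sets of the other parties.**

**Lemma B.2.** *On success, $\dim\pi_n\big(\sum_JV'_J\big)\ge\gamma$ for every $n\notin\mathcal T$.*

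*Proof.* Write any $v\in\Delta$ as $\sum_Jv_J$ with $v_J\in V_J$. Then $v_J=v-\sum_{J'\ne J}v_{J'}$ lies in $\widehat C_J$. So $\sum_JV'_J$ contains the image of $\Delta$.

Under Assumption 2, we have $\pi_n\Delta\cap Q_n=0$. Otherwise the messages from $n$ to $\mathcal T$ would determine a nonzero linear form in $H_n$, contradicting privacy. The image of $\pi_n\Delta$ therefore has dimension $L$.

Under Assumption 1, the space $Y=\sum_j\pi_nV'_j$ contains $\pi_n\Delta$. It is spanned by functionals each of which reads the values at a single point $\alpha_j$. Set the masks of client $n$ to zero. If $\dim Y<R\ell$, then $Y$ annihilates some nonzero $f\in\mathbb F[x]^\ell$ of degree less than $R$. Choose such an $f$ of least degree. Since $Y\supseteq\pi_n\Delta$, we have $f(\beta_1)=0$. Dividing $f$ by $x-\beta_1$ only rescales each vector $f(\alpha_j)$. So $Y$ also annihilates $f/(x-\beta_1)$, a contradiction. ∎

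**Lemma B.3.** *For every pattern, $\mathbb E_{\mathcal T}\sum_J\dim C_J\le\rho d$.*

*Proof.* Under Assumption 1, any $R$ of the spaces $P_j$ are linearly independent. The dimensions of any $R$ of the $C_j$ thus sum to at most $d$. Averaging over all such sets proves the claim.

Under Assumption 2, order the parties at random as $J_1,\dots,J_{k'}$, and take $\mathcal T=J_1\cup\dots\cup J_{r-1}$. Let $d_i$ be the expected dimension of $\widehat C_{J_i}$ modulo $\widehat C_{J_1}+\dots+\widehat C_{J_{i-1}}$. By exchangeability the $d_i$ are nonincreasing. Their sum is at most $d$, so $d_r\le d/r$.

The space $Q$ contains $\widehat C_{J_1},\dots,\widehat C_{J_{r-1}}$. Hence $C_{J_i}=0$ for $i<r$, and $\mathbb E[\dim C_{J_i}]\le d_r$ for $i\ge r$. ∎

### B.3 Proof of Theorem 5.4

Take $z=1$, so that $\rho=k/R$ or $\rho=k/(T+1)$. Put
$$\Lambda=1+\ln\rho,\qquad b=(\Lambda+\ln\Lambda)/t .$$
For $j\in\mathcal U$, apply Lemma B.1 to $C_j$ and $I_j=[N]\setminus\{j\}$. Define
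$$\xi_j=w_{I_j}(V'_j+C_j^\circ)-w_{I_j}(C_j^\circ).$$
The space $C_j$ is independent of $E_j$, and $V'_j\subseteq C_j[E_j]$. Lemmas B.1 and B.3 therefore give
$$\mathbb E\sum_j\xi_j\le\rho\,b\,e^{1-bt}\,\mathbb E[d]=\frac b\Lambda\,\mathbb E[d]\le\frac2t\,\mathbb E[d].\tag{4}$$

Write $w=w_{[N]}$, and build $M=\sum_jC_j^\circ$ one summand at a time. When $C_j^\circ$ is added, the weight on $I_j$ grows by at most $b$ times the gain in dimension. The weight on the remaining index $j$ grows by at most that gain. So $w(M)\le(b+1)d$.

By submodularity, adding $V'_j$ to a space that contains $C_j^\circ$ raises $w$ by at most $\xi_j+\dim V_j$. Hence
$$w\Big(\sum_jV'_j\Big)\le(b+1)d+\sum_j\xi_j+D.\tag{5}$$

Let $N'=N$ under Assumption 1, and $N'=N-T$ under Assumption 2. On success, the left side of (5) is at least $N'\gamma$ by Lemma B.2. From (3) we obtain $\mathbb E[D]\ge(1-\delta)L$, and so
$$\mathbb E[d]\le\mathbb E[D]+\delta L\le\frac{\mathbb E[D]}{1-\delta}.$$
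Taking expectations in (5), and using (4) and $t<1$, we conclude that
$$(1-\delta)N'\gamma\le\Big(b+2+\frac2t\Big)\frac{\mathbb E[D]}{1-\delta}\le\frac{\Gamma(\rho)}t\cdot\frac{\mathbb E[D]}{1-\delta}.\qquad∎$$

### B.4 Proof of Theorem 5.5

Let $D$ now denote the largest download. The protocol always succeeds, so $L\le d\le D$ by (3).

Take $z=\lceil s/2\rceil$. Each sender independently draws a label. The label is $0$ with probability $1/2$, and otherwise is a uniformly random party. The sender loses its messages to the other members of its own party, if it has one, and to the party named by its label. It keeps its message to itself. This loses at most $2z-1\le s$ messages per sender, so the pattern is admissible.

**Applying Lemma B.1.** For a party $J$, let $I_J$ be the set of senders outside $J$ whose label is $0$ or $J$. Condition on $\mathcal T$ and on the set of senders labelled $J'$, for every party $J'\ne J$. This fixes $C_J$ and $I_J$. Each $n\in I_J$ then has label $J$ independently with probability $1/(k'+1)$, and in that case $\pi_nV'_J=0$.

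Apply Lemma B.1 to $C_J$ and $I_J$ with
$$t'=\ln(1+1/k')\ge\frac1{k'+1},\qquad b=\frac{1+\ln\rho}{t'}\ge1 .$$
For $\xi_J=w_{I_J}(V'_J+C_J^\circ)-w_{I_J}(C_J^\circ)$, Lemma B.3 gives
$$\mathbb E\sum_J\xi_J\le\rho\,b\,e^{1-bt'}D=bD.\tag{6}$$

**Counting weight.** Let $I_0$ be the set of senders with label $0$. Note that $I_0\setminus J\subseteq I_J$ for every $J$. Order the parties as $J_1,\dots,J_{k'}$. Let $i(n)$ be the index of the party of $n$, with $i(n)=k'+1$ if $n\notin\mathcal U$. We bound $w_{I_0}(\sum_JV'_J)$ by three contributions.

1. *The sender's own party.* The other members of this party miss $n$, so $\dim\pi_nV'_{J_{i(n)}}\le\dim V_n$. These terms sum to at most $D$.

2. *The spaces $C_J^\circ$ of the other parties.* Put $M_i=C^\circ_{J_1}+\dots+C^\circ_{J_i}$, with $M_0=0$. A sender $n\in I_0$ with $i(n)>i$ lies in $I_{J_i}$. Telescoping and part 1 of Lemma B.1 give
$$\sum_{n\in I_0}\dim\pi_nM_{i(n)-1}\le\sum_{i=1}^{k'}\big(w_{I_{J_i}}(M_i)-w_{I_{J_i}}(M_{i-1})\big)\le bD .$$
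This accounts for the parties before $i(n)$. Reversing the order gives the same bound for the parties after it.

3. *The excess of $V'_J$ over $C_J^\circ$.* Summed over all $J$ and all $n\in I_0\setminus J$, this is at most $\sum_J\xi_J$.

With Lemma B.2, we obtain
$$L\,|I_0\setminus\mathcal T|\le D+2bD+\sum_J\xi_J .$$
Taking expectations and using (6) gives $L(N-T)/2\le4bD$.

Finally, $k'+1\le2k/s+2\le9k/(4s)$. Also $k'\le2k/z$ and $r\ge\max\{z,T+1\}/z$, so $\rho\le4k/\max\{s,T+1\}$. Therefore
$$8b\le\frac{18k}{s}\Big(3+\ln\frac{k}{\max\{s,T+1\}}\Big),$$
and the theorem follows. ∎
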